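\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Roll}{\operatorname{Roll}}
\newcommand{\ParDim}{\operatorname{ParDim}}
\newcommand{\DSdim}{\operatorname{DSdim}}
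\newcommand{\err}{\operatorname{err}}
\newcommand{\nPAC}{n_{\mathrm{PAC}}^{\varepsilon,\delta}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\emp}{\langle\rangle}

\newtcolorbox{plainbox}[1]{colback=white,colframe=black!30,coltitle=black,
  boxrule=0.5pt,fonttitle=\bfseries,title={#1}}

\title{A Short Proof of the Optimal Sample Complexity of\\
Autoregressive Chain-of-Thought Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{Li2026} that complete
autoregressive traces are PAC learnable at the rate of the next-action class
\(\cH\) that generates them. For any action space and any stopping rule under
which rollouts terminate, we show that
\[
  \nPAC(\Roll_\halt(\cH))
  \le 2\left\lceil\frac{4d+8\ln(1/\delta)}{\varepsilon}\right\rceil,
  \qquad d=\ParDim(\cH)\le\DSdim(\cH).
\]

The original proof combines a spanning theorem with a peeling theorem for
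products of partition trees. We replace both by one lemma: in a basis of prefix
indicators chosen shortest first, every element involves at most \(d\) traces.
The passage from this lemma to a learner is also proved in full. The only
result we quote is Hall's marriage theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoregressive model writes a Chain-of-Thought by applying one next-action
rule again and again to a growing transcript. In exact-trace learning, the
learner is shown complete traces and must reproduce a new one without a single
error. \citet{Li2026} proved that the number of examples needed is controlled
by the dimension of the next-action class, however long the traces are. This
paper gives a simpler proof.

\paragraph{Problem formulation.}
A state in \(\cX=\cE\times\cA^*\) consists of an environment and a transcript
of actions. Running each rule of a class \(\cH\subseteq\cA^\cX\) until a
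stopping rule \(\halt\) fires gives a class \(\Roll_\halt(\cH)\) of maps from
start states to strings. We study its realizable PAC sample complexity, treating
each string as one label. The bounds involve the Daniely--Shalev-Shwartz
dimension \(\DSdim\) and Li's parity dimension \(\ParDim\), both recalled in
Definition~\ref{def:dims}.

\paragraph{Existing routes.}
For binary actions, the bound of \citet{Joshi2025} grows logarithmically with
the trace length. \citet{HMM2026} remove the length at the price of the dual VC
dimension, and \citet{DMM2026} remove it using the Littlestone dimension.
After Li's theorem, \citet{ALM2026} showed that bagging achieves the analogous
rate with the graph dimension in place of \(\DSdim\). This is optimal for
binary actions. It does not give the general theorem, because the graph
dimension can be infinite when \(\DSdim\) is finite.

To our knowledge, Li's is the only earlier proof of the general theorem. It
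builds on the algebraic treatment of DS dimension by \citet{HMMS2026} and
\citet{Pabbaraju2026}, and it has two stages. The first bounds the
one-inclusion density of any class by its parity dimension, using marginal
annihilators and low-coordinate spanning. The second shows that rollout cannot
raise parity dimension, by moving a tensor down a product of partition trees
one coordinate at a time. Parity dimension is introduced because, as Li shows,
rollout can raise DS dimension.

\begin{plainbox}{Question}
Can the density of the rollout class be bounded directly from the next-action
class, without first finding a dimension that rollout does not increase?
\end{plainbox}

\paragraph{Main result.}
It can, and the direct argument gives all of \citet[Theorem~1.1]{Li2026}, with
explicit constants and a deterministic learner.

\begin{theorem}[Exact-trace PAC bound]
\label{thm:main}
Let \(\cE\) and \(\cA\) be arbitrary sets, let \(\cX=\cE\times\cA^*\), and let
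\(\halt:\cX\times\cA^*\to\{0,1\}\). For every pointwise \(\halt\)-halting class
\(\cH\subseteq\cA^\cX\) and all \(\varepsilon,\delta\in(0,1)\),
\[
  \nPAC(\Roll_\halt(\cH))
  \le 2\left\lceil\frac{4\ParDim(\cH)+8\ln(1/\delta)}{\varepsilon}\right\rceil .
\]
The sample complexity is \(O((\ParDim(\cH)+\log(1/\delta))/\varepsilon)\), and
hence \(O((\DSdim(\cH)+\log(1/\delta))/\varepsilon)\). The dependence on
\(\DSdim(\cH)\) cannot be improved in the worst case.
\end{theorem}

\paragraph{Proof overview.}
Fix some start states and a finite set \(W\) of trace patterns on them. Choose
a prefix, possibly empty, for each start state. The corresponding \emph{prefix
indicator} is the function on \(W\) that tests whether every trace begins with
its chosen prefix. These indicators span all functions on \(W\). We select a
basis among them greedily, in order of total prefix length.

Suppose that a selected indicator has \(k\) nonempty prefixes. Some linear
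functional is nonzero on it and zero on all shorter indicators. Now let the
last actions of the \(k\) prefixes vary. Summing over any one last action gives
a shorter indicator, which the functional kills. The choices of last actions
on which the functional is nonzero therefore form a \(k\)-dimensional
pseudo-cube. Its entries are single actions at \(k\) fixed states, so it is
already a pseudo-cube of \(\cH\). This bounds \(k\), and counting basis
elements then bounds the density of \(W\).

\paragraph{What is new and what is borrowed.}
The new step is to use prefix indicators ordered by total length
(Lemma~\ref{lem:support}). With this choice, our Section~\ref{sec:basis}
replaces Sections~4 and~5 of \citet{Li2026} and their nine auxiliary
statements. It needs no separate spanning theorem, no descent through trees,
and no dimension of the rollout class.

Two observations in the lemma have counterparts in Li's proof: a minimal
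nonvanishing marginal is even, and the one-action extensions of a prefix are
labels of the local class \citep[Lemma~4.6 and Theorem~5.7]{Li2026}. The count
of basis elements is due to \citet{Pabbaraju2026}. Greedy selection by degree
is the usual construction of standard monomials \citep{MB1982}. The two steps
from density to learning are known, and we credit them where they are stated.
Li quotes them, while we include short proofs. Table~\ref{tab:compare} compares
the two arguments.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}
  >{\raggedright\arraybackslash}p{0.42\textwidth}
  >{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\toprule
Step & \citet{Li2026} & This paper\\
\midrule
Density of rollouts &
marginal duality, spanning, basis count, tree peeling, transfer to \(\cH\) &
Lemma~\ref{lem:support}, basis count\\
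Leave-one-out rule &
quoted orientation theorem, compactness, random symmetrization &
Hall's theorem\\
High probability &
quoted aggregation theorem &
two exponential moments\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the upper bound.}
\label{tab:compare}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} gives the definitions. Section~\ref{sec:reduction}
states the three steps of the proof and derives Theorem~\ref{thm:main}.
Section~\ref{sec:basis} proves the density bound, and
Section~\ref{sec:learning} turns it into a learner. Appendix~\ref{app:lower}
proves the standard lower bound.

\section{Rollouts and multiclass preliminaries}
\label{sec:model}

We write \(\cA^*\) for the finite strings over \(\cA\) and \(\emp\) for the
empty string. A string counts as a prefix of itself. For
\(\cF\subseteq\cY^\cX\) and \(D\subseteq\cX\), the set of restrictions to \(D\)
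is \(\cF|_D\). We call its members \emph{patterns} and write them as
\(w=(w_x)_{x\in D}\). Deleting coordinate \(x\) from \(w\) gives \(w_{-x}\),
and \(W_{-x}=\{w_{-x}:w\in W\}\).

\subsection{The autoregressive model}

\begin{definition}[Rollout]
For \(x=(e,z)\in\cX=\cE\times\cA^*\) and \(p\in\cA^*\), put
\(x\cdot p=(e,zp)\). The rollout of \(h:\cX\to\cA\) from \(x\) starts with
\(y=\emp\) and appends \(h(x\cdot y)\) to \(y\) as long as \(\halt(x,y)=0\).
The final string is the \emph{trace} \(\Roll_\halt(h)(x)\). A class \(\cH\) is
\emph{pointwise \(\halt\)-halting} if this process ends for all \(h\in\cH\) and
\(x\in\cX\). In that case \(\Roll_\halt(\cH)=\{\Roll_\halt(h):h\in\cH\}\).
\end{definition}

We use only two immediate consequences of the definition. If \(p\) is a prefix
of \(y=\Roll_\halt(h)(x)\), then:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em,itemsep=1pt]
\item \(p=y\) if and only if \(\halt(x,p)=1\);
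\item if \(p\ne y\), the action that follows \(p\) in \(y\) is \(h(x\cdot p)\).
\end{enumerate}

\subsection{Sample complexity, dimensions, and density}

\begin{definition}[Realizable PAC sample complexity]
For a target \(f\in\cF\) and a distribution \(\cD\) on \(\cX\), let
\(\err(G)=\cD\{x:G(x)\ne f(x)\}\). Then \(\nPAC(\cF)\) is the least \(m\) for
which some learner, given \(m\) independent draws from \(\cD\) labeled by
\(f\), outputs \(G\) with \(\err(G)\le\varepsilon\) with probability at least
\(1-\delta\), whatever \(f\) and \(\cD\) are.
\end{definition}

Like \citet{Li2026}, we take the measurability of predictors and events for
granted. It is automatic when \(\cD\) is discrete.

\begin{definition}[DS dimension and parity dimension]
\label{def:dims}
Let \(D\) be finite. A \emph{line} in direction \(x\in D\) consists of all
members of \(\cY^D\) with prescribed values outside \(x\). A finite nonempty
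set \(Q\subseteq\cY^D\) is a \emph{pseudo-cube} if no line meets it in exactly
one point. It is an \emph{even pseudo-cube} if every line meets it in an even
number of points. The dimension \(\DSdim(\cF)\) is the supremum of \(|D|\) over
finite \(D\subseteq\cX\) such that \(\cF|_D\) contains a pseudo-cube
\citep{DS2014}. The dimension \(\ParDim(\cF)\) is defined in the same way from
even pseudo-cubes \citep{Li2026}. Both are \(0\) for the empty class.
\end{definition}

Li defines \(\ParDim\) through a nonzero, finitely supported \(\Ftwo\)-vector
whose sum on every line is zero. Our \(Q\) is the support of that vector, so
the two definitions agree. Every even pseudo-cube is a pseudo-cube, and hence
\(\ParDim\le\DSdim\).

\begin{definition}[Density]
A class \(\cF\subseteq\cY^\cX\) has \emph{density at most \(d\)} if, for all
finite \(D\subseteq\cX\) and all finite \(W\subseteq\cF|_D\),
\begin{equation}
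\label{eq:density}
  \sum_{x\in D}|W_{-x}|\ \ge\ (|D|-d)\,|W| .
\end{equation}
\end{definition}

This is the usual bound \(\sum_x(|W|-|W_{-x}|)\le d|W|\) on one-inclusion
density, rearranged to fit the hypothesis of the marriage theorem.

\begin{theorem}[Marriage theorem for families of finite sets {\citep{Hall1948}}]
\label{thm:hall}
Let \((N_j)_{j\in J}\) be a possibly infinite family of finite sets. If
\(|\bigcup_{j\in J'}N_j|\ge|J'|\) for every finite \(J'\subseteq J\), then one
can choose an element from each \(N_j\) so that the chosen elements are
distinct.
\end{theorem}

\section{The density bound and the main reduction}
\label{sec:reduction}

The proof has three steps. The first is the only one that concerns rollouts,
and it is proved in Section~\ref{sec:basis}.

\begin{theorem}[Density of rollouts]
\label{thm:density}
If \(\cH\) is pointwise \(\halt\)-halting and \(d=\ParDim(\cH)\) is finite,
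then \(\Roll_\halt(\cH)\) has density at most \(d\).
\end{theorem}

The other two hold for any class \(\cF\subseteq\cY^\cX\) with
\(\cY\ne\emptyset\), and they are proved in Section~\ref{sec:learning}.
Lemma~\ref{lem:loo} is the one-inclusion bound \citep{HLW1994,DS2014}. We prove
it by the matching argument of \citet{Asilis2024}; see also \citet{Dughmi2025}.
Lemma~\ref{lem:vote} is a form of the aggregation theorem of
\citet{AdenAli2023}.

\begin{lemma}[Leave-one-out rule]
\label{lem:loo}
Let \(\cF\) have density at most an integer \(d\ge0\). There is a deterministic
map \(A\) from finite sets of labeled examples to predictors such that, for all
\(f\in\cF\) and all \(x_1,\dots,x_t\in\cX\), repetitions allowed, at most \(d\)
indices \(i\) satisfy
\[
  A\bigl(\{(x_j,f(x_j)):j\ne i\}\bigr)(x_i)\ne f(x_i).
\]
\end{lemma}

\begin{lemma}[Majority vote]
\label{lem:vote}
Let \(A\) be as in Lemma~\ref{lem:loo}, let \(f\in\cF\), and draw
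\(x_1,\dots,x_{2n}\) independently from \(\cD\). For \(n<t\le2n\), put
\(G_t=A(\{(x_j,f(x_j)):j<t\})\). Let \(G(x)\) be the label predicted at \(x\)
by more than half of the \(G_t\), or a fixed default label if there is none.
Then, with probability at least \(1-\delta\),
\[
  \err(G)\le\frac{4d+8\ln(1/\delta)}{n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound we may assume that \(d=\ParDim(\cH)\) is finite. By
Theorem~\ref{thm:density}, the two lemmas apply to \(\cF=\Roll_\halt(\cH)\).
Taking \(n=\lceil(4d+8\ln(1/\delta))/\varepsilon\rceil\) gives the displayed
inequality. If \(d\ge1\), the ceiling costs only a constant factor. If \(d=0\),
no examples are needed, since two rules that differed at a state would give an
even pseudo-cube on that state. The DS form follows from
\(\ParDim\le\DSdim\).

For optimality, let \(\halt(x,y)=1\) exactly when \(y\ne\emp\). Then
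\(\Roll_\halt(h)(x)\) is the single action \(h(x)\), so the multiclass lower
bound for \(\cH\) (Proposition~\ref{prop:lower}) applies to
\(\Roll_\halt(\cH)\).
\end{proof}

\section{A shortest-first basis bounds the density}
\label{sec:basis}

This section proves Theorem~\ref{thm:density}. Fix a finite \(D\subseteq\cX\)
and a finite \(W\subseteq\Roll_\halt(\cH)|_D\). For a tuple of strings
\(u\in(\cA^*)^D\), let \(|u|=\sum_x|u_x|\) be its total length, and define the
\emph{prefix indicator} \(\chi_u:W\to\Ftwo\) by
\[
  \chi_u(w)=1
  \quad\Longleftrightarrow\quad
  u_x\text{ is a prefix of }w_x\text{ for every }x\in D.
\]
By (R1), no trace from \(x\) is a proper prefix of another trace from \(x\).
So for \(w\in W\), the function \(\chi_w\) is the indicator of the point \(w\).
The prefix indicators therefore span \(\Ftwo^W\).

Only finitely many tuples \(u\) have \(\chi_u\ne0\). List them in order of
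nondecreasing total length, and keep \(u\) if \(\chi_u\) is not in the span of
the indicators listed before it. Let \(\cB\) be the set of kept tuples. Their
indicators form a basis of \(\Ftwo^W\), so \(|\cB|=|W|\).

\begin{lemma}[Kept tuples have few nonempty entries]
\label{lem:support}
Every \(u\in\cB\) has at most \(d=\ParDim(\cH)\) nonempty entries.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Since \(u\) was kept, there is a linear functional
\(\lambda:\Ftwo^W\to\Ftwo\) with
\[
  \lambda(\chi_u)=1,
  \qquad
  \lambda(\chi_v)=0\quad\text{whenever }|v|<|u|.
\]
Let \(I=\{x\in D:u_x\ne\emp\}\). For \(x\in I\), split off the last action and
write \(u_x=p_xa_x\). For \(b\in\cA^I\), let \(u[b]\) be the tuple obtained
from \(u\) by replacing each last action \(a_x\) with \(b_x\). Put
\[
  Q=\{b\in\cA^I:\lambda(\chi_{u[b]})=1\}.
\]
This set contains \(a=(a_x)_{x\in I}\). It is finite because only finitely many
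tuples have a nonzero indicator.

\emph{The set \(Q\) is even.} Let \(L\subseteq\cA^I\) be a line in direction
\(x\). Deleting the last action of entry \(x\) from \(u[b]\) gives the same
tuple \(v\) for all \(b\in L\), with \(v_x=p_x\) and \(|v|=|u|-1\). Since
\(\chi_u\ne0\), some trace from \(x\) continues past \(p_x\). By (R1), every
trace from \(x\) that begins with \(p_x\) then continues, and it does so with
exactly one next action. Hence
\[
  \sum_{b\in L}\chi_{u[b]}=\chi_v,
\]
where only finitely many terms are nonzero. Applying \(\lambda\) shows that
\(|Q\cap L|\) is even.

\emph{The set \(Q\) is realized by \(\cH\).} If \(b\in Q\), then
\(\chi_{u[b]}\ne0\). So there is one rule \(h\in\cH\) whose trace from \(x\)
begins with \(p_xb_x\) for every \(x\in I\). By (R2),
\[
  h(x\cdot p_x)=b_x\qquad\text{for all }x\in I.
\]
The states \(x\cdot p_x\) are distinct. Indeed, if
\(x\cdot p_x=x'\cdot p_{x'}\) with \(x\ne x'\), then every \(b\in Q\) would
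have \(b_x=b_{x'}\), and the line through \(a\) in direction \(x\) would meet
\(Q\) only in \(a\).

Thus \(\cH\) contains an even pseudo-cube on \(|I|\) states, and \(|I|\le d\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Fix \(x\in D\). The indicators \(\chi_u\) with \(u\in\cB\) and \(u_x=\emp\) are
linearly independent, and they depend on \(w\) only through \(w_{-x}\). So
there are at most \(|W_{-x}|\) of them. Summing over \(x\) and using
Lemma~\ref{lem:support} gives
\[
  \sum_{x\in D}|W_{-x}|
  \ \ge\ \sum_{u\in\cB}\bigl|\{x\in D:u_x=\emp\}\bigr|
  \ \ge\ (|D|-d)\,|W|. \qedhere
\]
\end{proof}

\begin{plainbox}{Example: the basis locates the local states}
Take two start states \(x,x'\) and \(W=\{00,01\}\times\{00,11\}\). With suitable
tie-breaking, the kept tuples are \((\emp,\emp)\), \((\emp,1)\),
\((01,\emp)\), and \((01,1)\). Removing the last actions from \((01,1)\) gives
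the states \(x\cdot0\) and \(x'\). They lie at different depths, and \(\cH\)
realizes all four binary patterns on them.
\end{plainbox}

\section{From density to learning}
\label{sec:learning}

\subsection{From density to a leave-one-out rule}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Fix a finite \(D\subseteq\cX\). Each pattern \(w\in\cF|_D\) has \(|D|\)
\emph{questions}, namely the pairs \((x,w_{-x})\) with \(x\in D\). Different
patterns may share a question. Make \(\max\{|D|-d,0\}\) copies of each pattern.
A finite collection of copies, whose set of underlying patterns is \(W\), has
\(\sum_x|W_{-x}|\) questions in total. By \eqref{eq:density}, this is at least
the number of copies. So Theorem~\ref{thm:hall} lets every pattern \emph{own}
all but at most \(d\) of its questions, with no question owned twice. Fix such
an assignment for each \(D\).

Define \(A(S)(x)\) as follows. If \(x\) occurs in \(S\), copy its label.
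Otherwise let \(D\) consist of \(x\) and the points of \(S\). If \((x,S)\) is a
question on \(D\) with an owner \(w\), output \(w_x\). In all remaining cases,
output a default label.

Now take \(f\in\cF\) and \(D=\{x_1,\dots,x_t\}\). An index whose point is
repeated causes no mistake. The other indices pose distinct questions of the
pattern \(f|_D\), and each question that \(f|_D\) owns is answered correctly.
This leaves at most \(d\) mistakes.
\end{proof}

\subsection{From leave-one-out to high probability}

Following \citet{AdenAli2023}, we read the sample backward to control the
number of mistakes, and forward to compare mistakes with errors. We join the
two estimates by the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
For \(n<t\le2n\), let \(M_t\in\{0,1\}\) indicate that \(G_t(x_t)\ne f(x_t)\).
Put \(M=\sum_tM_t\) and \(R=\sum_t\err(G_t)\).

\emph{Backward.} Since \(A\) ignores the order of its input, the variable
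\(Z_t=2^{M_{t+1}+\dots+M_{2n}}\) is symmetric in \(x_1,\dots,x_t\). For
\(i\le t\), swapping \(x_i\) with \(x_t\) preserves \(Z_t\) and the law of the
sample. It turns \(M_t\) into the indicator of a leave-one-out mistake at index
\(i\) of \(x_1,\dots,x_t\). These \(t\) indicators sum to at most \(d\), so
\(\E[M_tZ_t]\le(d/t)\,\E[Z_t]\). As \(Z_{t-1}=(1+M_t)Z_t\) and \(t>n\), we get
\(\E[Z_{t-1}]\le(1+d/n)\,\E[Z_t]\). Since \(Z_n=2^M\) and \(Z_{2n}=1\),
\[
  \E\bigl[2^M\bigr]\le(1+d/n)^n\le e^d .
\]

\emph{Forward.} Given \(x_1,\dots,x_{t-1}\), the predictor \(G_t\) is fixed,
and \(2^{-M_t}\) has mean \(1-\err(G_t)/2\le e^{-\err(G_t)/2}\). Integrating
out \(x_{2n},\dots,x_{n+1}\) in turn gives
\[
  \E\bigl[e^{R/2}\,2^{-M}\bigr]\le1 .
\]

By Cauchy--Schwarz, the two displays give \(\E[e^{R/4}]\le e^{d/2}\). By
Markov's inequality, \(R\le2d+4\ln(1/\delta)\) with probability at least
\(1-\delta\). Wherever \(G\) is wrong, at least \(n/2\) of the \(G_t\) are
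wrong, so \(\err(G)\le2R/n\).
\end{proof}

\section{Discussion}

\paragraph{The role of parity.}
The DS form of Theorem~\ref{thm:main} can be proved without defining parity
dimension. Run Section~\ref{sec:basis} over any field, with
\(Q=\{b:\lambda(\chi_{u[b]})\ne0\}\). The values \(\lambda(\chi_{u[b]})\) sum
to zero on each line, so no line meets \(Q\) in exactly one point. Hence
\(|I|\le\DSdim(\cH)\). We chose \(\Ftwo\) because it gives Li's sharper
parameter at no extra cost.

\paragraph{Dimensions of the rollout class.}
Our proof does not use Li's bounds on the dimensions of \(\Roll_\halt(\cH)\),
but it recovers them. Let \(d=\ParDim(\cH)\), and let
\(W\subseteq\Roll_\halt(\cH)|_D\) be a pseudo-cube. Then
\(|W_{-x}|\le|W|/2\) for all \(x\), so \eqref{eq:density} gives \(|D|\le2d\).
Suppose further that \(W\) is even and \(|D|>d\). By Lemma~\ref{lem:support},
each basis function ignores some coordinate, and therefore sums to zero over
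\(W\). Then every function sums to zero over \(W\), which is false for the
indicator of a point. Thus
\[
  \DSdim(\Roll_\halt(\cH))\le2\ParDim(\cH),
  \qquad
  \ParDim(\Roll_\halt(\cH))\le\ParDim(\cH).
\]

\section{Conclusion}

The independence of trace length in Li's theorem comes from one identity:
summing a prefix indicator over a last action gives a shorter prefix indicator.
In a basis chosen shortest first, this identity attaches a pseudo-cube of the
next-action class to every basis element. Counting, matching, and voting then
give the optimal rate. As in the original proof, the learner is
information-theoretic, and we make no claim about its running time.

\appendix
\section{The multiclass lower bound}
\label{app:lower}

We include the standard argument \citep{EHKV1989,DS2014} behind the optimality
clause of Theorem~\ref{thm:main}. It plays no part in the upper bound.

\begin{proposition}[DS lower bound]
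\label{prop:lower}
Suppose that \(\cF\) contains a pseudo-cube on \(k\ge2\) points, and let
\(\varepsilon,\delta\in(0,1/8]\). Then
\[
  \nPAC(\cF)\ge
  \max\left\{\frac{k-1}{16\varepsilon},\
  \frac{\ln(1/(2\delta))}{4\varepsilon}\right\}
  =\Omega\!\left(\frac{k+\log(1/\delta)}{\varepsilon}\right).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let \(Q\) be a pseudo-cube on \(s_0,\dots,s_{k-1}\), and draw the target's
pattern uniformly from \(Q\). Spread mass \(8\varepsilon\) evenly over
\(s_1,\dots,s_{k-1}\) and put the rest on \(s_0\). For each \(j\ge1\), a sample
of size \(m\le(k-1)/(16\varepsilon)\) misses \(s_j\) with probability at least
\(1/2\). Given such a sample and all the other labels, the label of \(s_j\) is
uniform on two or more values. The learner then errs at \(s_j\) with
probability at least \(1/2\). So its error on \(s_1,\dots,s_{k-1}\) has mean at
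least \(2\varepsilon\) and is at most \(8\varepsilon\). It therefore exceeds
\(\varepsilon\) with probability at least \(1/7>\delta\), and the same holds
for some fixed target.

For the second term, take two targets that agree at \(s_0\) and differ at
\(s_1\). Put mass \(2\varepsilon\) on \(s_1\) and the rest on \(s_0\). The
sample misses \(s_1\) with probability
\((1-2\varepsilon)^m\ge e^{-4\varepsilon m}\). For one of the two targets, the
learner thus fails with probability at least \(e^{-4\varepsilon m}/2\), and
this must be at most \(\delta\).
\end{proof}

The second argument also applies to the class consisting of just those two
targets. So the rate is worst-case optimal in DS dimension one as well.

\end{document}
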